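# Global and Local Bounds in Gaussian Process Regression: Optimal Chaining Loses at Most a Factor √3

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaining turns tail estimates for single Gaussian variables into bounds on the extremes of a whole process. Its value in Gaussian process regression (GPR) depends on how far those bounds lie above the truth. We identify the best bound obtainable from Chernoff estimates and prove that it never exceeds $\sqrt3$ times the expected maximum, for any kernel, design and dimension. The same factor holds locally, at all inputs at once.

Both results follow from a comparison theorem: every sub-Gaussian random vector is dominated in convex order by $\sqrt3$ times a standard Gaussian vector. The usual chaining estimate along a filtration cannot give a constant below $2$. Our proof uses a reversible Markov chain on the possible maximizers instead.

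The worst-case loss of chaining equals the optimal constant in Talagrand's comparison theorem, which is known to be at least $1.328$. Restricting to RBF or Matérn kernels does not reduce it. Its exact value remains open.

## 1 Introduction

Safety-critical uses of GPR need bounds that hold at many inputs simultaneously. Liu and Kok (2025) proposed computing them by generic chaining. They observed that the classical constants are too large for practice, and sought to reduce them by numerical integration and kernel-specific inequalities.

Their approach raises a basic question. If the chains, weights and integration are all chosen as well as possible, how tight can the bound be? The majorizing measure theorem gives tightness up to a universal constant, but that constant decides whether a safety margin is usable.

We answer this question up to a factor of about $1.3$. First, we define a chaining bound in which each value of the process is a weighted sum of links, and show that no argument based on Chernoff estimates can improve it. Second, we prove that this bound is within $\sqrt3$ of the truth, both globally and locally. Third, we show that its worst-case loss is already reached by RBF and Matérn kernels. Finally, we convert any simultaneous Bayesian credible band into a frequentist band that is valid under dependent sub-Gaussian noise.

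## 2 Background

### 2.1 Gaussian Process Regression

Let $T$ be a finite set of inputs and $(X_t)_{t\in T}$ a centered Gaussian process. In GPR, $X$ is either the prior or the posterior minus its mean. We write
$$X_t=\langle G,x_t\rangle ,\qquad \sigma(t)=|x_t|,$$
where $G$ is standard Gaussian in $\mathbb R^p$ and $\langle x_s,x_t\rangle$ is the covariance. None of our constants depends on $p$ or $|T|$.

### 2.2 Chaining

Chaining writes $X_t$ as a sum of links and controls each link by a Chernoff estimate. Put
$$\mathcal E_v(y)=\exp\big(\langle v,y\rangle-|v|^2/2\big).$$
A random vector $Y$ is *sub-Gaussian* if $\mathbb E\,\mathcal E_v(Y)\le1$ for all $v$. Such a vector is centered and has covariance at most the identity. Its coordinates may be dependent.

Chaining uses no other property of $G$, so its conclusions also hold for every sub-Gaussian $Y$. Let $\kappa$ be the infimum of the constants $c>0$ such that
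$$\mathbb EF(Y)\le \mathbb EF(cG)$$
in every dimension, for every sub-Gaussian $Y$ and every convex $F:\mathbb R^p\to\mathbb R$.

## 3 Related Work

Uniform bounds for GPR usually scale the posterior standard deviation (Srinivas et al. 2010; Lederer et al. 2019; Fiedler et al. 2021). Liu and Kok (2025) use chaining instead, and Xu (2026) derives pointwise envelopes from majorizing measures. Our bounds draw on the convex hull form of chaining (Talagrand 2014), its information-theoretic forms (Audibert and Bousquet 2007; Asadi et al. 2018), and the method of mixtures (Robbins 1970).

Talagrand (1987) proved the comparison theorem for suprema. Van Handel (2025), building on Jingbo Liu (2025), extended it to all convex functions, so that $\kappa<\infty$. Song and Talagrand (2026) give a short proof. We use van Handel's reduction to an index with a prescribed law, a device that goes back to Fernique. In dimension one the best constant is $\sqrt{\pi/2}$ (Zhang 2026).

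Khribch and Chérief-Abdellatif (2026), developing the Bayesian method of Zadik (2026), proved
$$1.328\le\kappa\le2\sqrt2 .$$
Their upper bound is the product of a factor $2$ on the Gaussian side and a factor $\sqrt2$ on the sub-Gaussian side. A later preprint (arXiv:2612.49174) lowers the first factor to $\pi/2$. The product $\pi/\sqrt2\approx2.22$ is the smallest earlier value that we know. The sub-Gaussian estimate in this approach chains along a filtration, and Appendix A.1 shows that such an estimate loses at least a factor $2$ on a simple example.

Our Markov chain is a discrete counterpart of the mirror Langevin diffusion (Zhang et al. 2020). Ahn and Chewi (2021) analyze that diffusion with a Bregman transport cost, which corresponds to our potential $\Delta$. That the Hessian of a semi-discrete transport problem is a graph Laplacian is also known (Kitagawa et al. 2019). The new steps are the information bound in Theorem 2 and its use for chaining.

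## 4 Upper and Lower Bounds

A *scheme* $\omega$ is a finite set $V\subset\mathbb R^p\setminus\{0\}$ of links with weights $\omega_v>0$. It assigns to each input the local bound
$$
b_\omega(t)=\inf\Big\{\sum_{v\in V}\Big[\rho_v\frac{|v|^2}{2}+\rho_v\log\frac{\rho_v}{\omega_v}-\rho_v+\omega_v\Big]\;:\;\rho_v\ge0,\ \sum_{v\in V}\rho_v v=x_t\Big\}. \tag{1}
$$
The first term charges for the variance of a link, and the others charge for selecting it. A classical chain takes one rescaled increment from each level of a hierarchy. Here any nonnegative combination is allowed. The optimized global bound is
$$\Gamma(T)=\inf_\omega\max_{t\in T}b_\omega(t).$$

**Theorem 1 (Optimal Chaining Bound).** *For every scheme and every sub-Gaussian $Y$,*
$$\mathbb E\max_{t\in T}\big(\langle Y,x_t\rangle-b_\omega(t)\big)\le0 .$$
*Moreover,*
$$\Gamma(T)=\sup_{Y\ \text{sub-Gaussian}}\mathbb E\max_{t\in T}\langle Y,x_t\rangle .$$

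*Proof sketch.* Formula (1) is the Legendre transform of $\sum_v\omega_v(\mathcal E_v-1)$. The weights arise as Lagrange multipliers for the constraints $\mathbb E\,\mathcal E_v(Y)\le 1$. See Appendix B.1.

Thus every bound on $\mathbb E\max_tX_t$ derived from Chernoff estimates alone is at least $\Gamma(T)$.

### 4.1 Tighter Bounds

Let $x_1,\dots,x_N$ be linearly independent, with $N\ge2$, and let $\mu$ be a probability vector with positive entries. For $h\in\mathbb R^N$, set
$$M(h)=\mathbb E\max_i\big(\langle G,x_i\rangle+h_i\big).$$
There are offsets $h^0$ for which the maximizing index $I$ has law $\mu$ (Appendix B.2). Define
$$
w=\mathbb E\langle G,x_I\rangle,\qquad g_i=\mathbb E[G\mid I=i],\qquad L=\operatorname{diag}(\mu)^{-1}\nabla^2M(h^0),\qquad P_s=e^{-sL}.
$$
We regard $x$ and $g$ as vector-valued functions of $i$, with inner product $\langle x,g\rangle_\mu=\sum_i\mu_i\langle x_i,g_i\rangle$.

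**Theorem 2 (Information Bound).** *The semigroup $P_s$ defines an irreducible Markov chain that is reversible for $\mu$, and $Lx=g$. Let*
$$\mathcal I(s)=\sum_i\mu_i\,\mathrm{KL}\big(P_s(i,\cdot)\,\|\,\mu\big)$$
*be the mutual information between its stationary states at times $0$ and $s$. Then*
$$\int_0^\infty\|P_sg\|_\mu^2\,ds=\frac w2,\qquad\qquad \int_0^\infty\mathcal I(s)\,ds\le\frac{3w}4 .$$

*Proof sketch.* The probability that a given index wins is log-concave in the offsets. Combined with a translation of $G$, this shows that a nonnegative potential decreases at rate at least $\mathcal I(s)+\frac12\|P_sg\|_\mu^2$. Its initial value is at most $w$. See Appendix B.2.

**Theorem 3 (Comparison Bound).** *For every sub-Gaussian $Y$ in $\mathbb R^p$ and every convex $F:\mathbb R^p\to\mathbb R$,*
$$\mathbb EF(Y)\le\mathbb EF(\sqrt3\,G).$$
*That is, $\kappa\le\sqrt3$.*

*Proof sketch.* Run the chain from the index selected by $Y$. The correlation between $Y$ and the selected point is an integral over time, which Cauchy–Schwarz bounds by the two integrals of Theorem 2. The majorizing measure theorem is not used. See Appendix B.3.

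**Theorem 4 (Global and Local Bounds).** *For every centered Gaussian process on a finite set,*
$$\mathbb E\max_tX_t\le\Gamma(T)\le\kappa\,\mathbb E\max_tX_t\le\sqrt3\,\mathbb E\max_tX_t .$$
*More generally, suppose that $a:T\to\mathbb R$ satisfies $\mathbb E\max_t(X_t-a(t))\le0$. For every $\varepsilon>0$ there is one scheme such that*
$$b_\omega(t)\le\kappa\,a(t)+\varepsilon\qquad\text{for all }t\in T.$$

*Proof sketch.* Apply the comparison theorem to $\max_t(\langle y,x_t\rangle-\kappa a(t))$, then use the duality behind Theorem 1. See Appendix B.4.

The envelope $a$ may be chosen with full knowledge of the Gaussian law. Chaining still matches it at every input, up to $\sqrt3$.

### 4.2 Kernels

Consider the RBF and Matérn-$3/2$ kernels
$$K(s,t)=e^{-|s-t|^2/2l^2},\qquad K(s,t)=\Big(1+\frac{\sqrt3|s-t|}{l}\Big)e^{-\sqrt3|s-t|/l}.$$
When the input dimension is unrestricted, they are as hard for chaining as arbitrary kernels.

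**Theorem 5 (RBF and Matérn Bounds).** *Fix either kernel and any $l>0$. Then*
$$\sup_T\frac{\Gamma(T)}{\mathbb E\max_{t\in T}X_t}=\kappa ,$$
*where $T$ ranges over finite subsets of Euclidean spaces with at least two points.*

*Proof sketch.* A product construction removes the offsets from a nearly extremal convex function. At small scales, both kernels reproduce every finite Euclidean configuration. See Appendix B.5.

### 4.3 Uncertainty Bounds

**Theorem 6 (Simultaneous Bands).** *Suppose that $\mathbb P(X_t\le a(t)\text{ for all }t)\ge\frac12$. For $\lambda>1$ and $0<\delta<1$, put*
$$r=\lambda+\lambda^2\sqrt{\frac{2\log(1/\delta)}{\lambda^2-1}} .$$
*There is a scheme with $\sum_v\omega_v=1$ such that*
$$\sum_v\omega_v\mathcal E_v(y)<\frac1\delta\quad\Longrightarrow\quad\langle y,x_t\rangle\le\sqrt3\lambda\,a(t)+r\,\sigma(t)\ \text{ for all }t.$$
*By Markov's inequality, every sub-Gaussian $Y$ satisfies these bounds with probability at least $1-\delta$.*

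*Proof sketch.* Otherwise, duality produces a nearly sub-Gaussian law supported far from the band. Exponential tilting then contradicts Theorem 3. See Appendix B.6.

**Corollary 7 (From Credible Bands to Confidence Bands).** *Let $f$ have norm at most $R$ in the reproducing kernel Hilbert space of any kernel $K$. Observe $f(z_j)+\xi_j$ at fixed inputs $z_1,\dots,z_n$, where the vector $\xi/\tau$ is sub-Gaussian. Let $m$, $\sigma$ and $X$ be the posterior mean, standard deviation and centered process of GPR with noise variance $\tau^2$.*

*If $\mathbb P(|X_t|\le a(t)\text{ for all }t)\ge\frac12$, then, with $\lambda,\delta,r$ as above and probability at least $1-\delta$,*
$$|f(t)-m(t)|\le\sqrt3\lambda\,a(t)+(R+r)\,\sigma(t)\qquad\text{for all }t\in T.$$

The band $a$ can be obtained by simulating the posterior. The corollary extends to countable $T$ by taking increasing finite subsets.

### 4.4 Construction of the Links

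For a given scheme, (1) is a convex program, and any feasible $\rho$ gives a valid bound. Theorem 2 also provides explicit links. For each state $j$ and time $s$, take
$$v_{j,s}=\sqrt3\,(P_sg)_j,\qquad \omega(j,ds)=\tfrac2{\sqrt3}\mu_j\,ds,\qquad \rho_i(j,ds)=\tfrac2{\sqrt3}P_s(i,j)\,ds .$$
The coefficients $\rho_i$ represent $2\int_0^\infty(P_{2s}g)_i\,ds=x_i-\sum_j\mu_jx_j$. Their cost in (1), summed over $j$ and averaged over $i\sim\mu$, is
$$\frac2{\sqrt3}\int_0^\infty\Big(\frac32\|P_sg\|_\mu^2+\mathcal I(s)\Big)ds\le\sqrt3\,w .$$
This construction uses a continuum of links and controls the average cost. The finite schemes of Theorem 4 come from duality, and we make no claim about the time needed to find them.

## 5 Examples

The following values come directly from Theorem 1.

| Points $x_t$ | $\mathbb E\max_t X_t$ | $\Gamma(T)$ | Ratio |
|---|---|---|---|
| $N$ orthonormal vectors | $(1-o(1))\sqrt{2\log N}$ | $\le\sqrt{2\log N}$ | $\to1$ |
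| Unit sphere of $\mathbb R^p$, as a limit of nets | $\ge\sqrt{p-1}$ | $\le\sqrt p$ | $\to1$ |
| Cube $\{-1,1\}^p$ | $p\sqrt{2/\pi}$ | $p$ | $\sqrt{\pi/2}$ |

The first row is the usual maximal inequality. The second uses $\mathbb E|Y|^2\le p$. The third uses $\mathbb E|Y_j|\le1$, with equality for independent signs.

## 6 Conclusion

One constant $\kappa$ governs the worst-case loss of optimal chaining, for global bounds, local bounds, and the RBF and Matérn kernels. With the known lower bound, our results give
$$1.328\le\kappa\le\sqrt3\approx1.732 .$$
We have not determined $\kappa$. Finding its value and computing nearly optimal finite schemes efficiently remain open.

## Appendix A. Chaining

### A.1 The Factor 2 for Filtrations

Let $Z$ be a square-integrable random point coupled with a sub-Gaussian $Y$. Let $(\mathcal F_k)$ be a filtration of observations of $Z$, conditionally independent of $Y$ given $Z$. Assume that $\mathcal F_0$ is trivial and that the filtration determines $Z$ in the limit. Nested partitions and observations in decreasing Gaussian noise are examples.

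Write
$$D_k=\mathbb E\big|Z-\mathbb E[Z\mid\mathcal F_k]\big|^2,\qquad e_k=\mathbb E\big|\mathbb E[Y\mid\mathcal F_k]\big|^2,$$
and let $H_k$ be the mutual information between $Z$ and $\mathcal F_k$. Sub-Gaussianity gives $e_k\le2H_k$. For scales $\ell_k\downarrow0$, orthogonality of martingale increments gives the chaining estimate
$$
\mathbb E\langle Y,Z\rangle\le\sum_{k\ge1}\Big[\frac{D_{k-1}-D_k}{2\ell_k}+\frac{\ell_k(e_k-e_{k-1})}2\Big]\le\int_0^\infty\Big[H_{k(\ell)}+\frac{D_{k(\ell)}}{2\ell^2}\Big]d\ell ,
$$
where $k(\ell)=\#\{k\ge1:\ell_k>\ell\}$.

Now take $Z\sim N(0,1)$. Its largest correlation with a standard Gaussian, or with any sub-Gaussian variable, is $1$. Since $H_k\ge\frac12\log(1/D_k)$ and $D_k\le1$, the right side is at least
$$\int_0^1\Big(\log\frac1\ell+\frac12\Big)d\ell+\int_1^\infty\frac{d\ell}{2\ell^2}=2 ,$$
for every filtration and every choice of scales.

### A.2 An Example of the Markov Chain

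Take two orthonormal vectors and uniform $\mu$. Then $w=1/\sqrt\pi$, and the chain switches state at rate $1/\sqrt\pi$. With $q=e^{-2s/\sqrt\pi}$,
$$\mathcal I(s)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)},\qquad \int_0^\infty\mathcal I(s)\,ds=\frac\pi2\Big(\log2-\frac{\pi^2}{24}\Big)w\approx0.443\,w .$$
Inserting this value in (7) below gives the factor $1.331$. The exact factor for two points is $\sqrt{\pi/2}\approx1.253$.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Put $\Psi_\omega=\sum_v\omega_v(\mathcal E_v-1)$. The convex conjugate of $\omega_v(\mathcal E_v-1)$ equals
$$\rho|v|^2/2+\rho\log(\rho/\omega_v)-\rho+\omega_v$$
at the point $\rho v$ with $\rho\ge0$, and is infinite off this ray. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates (Rockafellar 1970, Theorem 16.4). Hence
$$b_\omega(t)=\sup_y\big[\langle y,x_t\rangle-\Psi_\omega(y)\big]. \tag{2}$$
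Since $\mathbb E\Psi_\omega(Y)\le0$, the first assertion follows. So does the inequality $\Gamma(T)\ge\sup_Y\mathbb E\max_t\langle Y,x_t\rangle$. The reverse inequality is the case $a=0$ of the next lemma.

**Lemma 8.** *Let $F(y)=\max_t(\langle y,x_t\rangle-a(t))$, and let $S=\sup_Y\mathbb EF(Y)$ over sub-Gaussian $Y$. For every $\varepsilon>0$ there is a scheme with $b_\omega(t)\le a(t)+S+\varepsilon$ for all $t$.*

*Proof.* Consider finite sets $V\subset\mathbb R^p\setminus\{0\}$ containing the coordinate vectors and their negatives. Let $\mathcal M_V$ be the set of laws $Q$ with $\mathbb E_Q\mathcal E_v\le1$ for all $v\in V$.

These laws have uniformly exponential tails, and $\mathcal M_V$ is weakly closed by Fatou's lemma. Thus $\mathcal M_V$ is weakly compact, and $Q\mapsto\mathbb E_QF$ is continuous on it. The compact sets
$$\{Q\in\mathcal M_V:\mathbb E_QF\ge S+\varepsilon\}$$
decrease as $V$ grows and have empty intersection. One of them is therefore empty. Fix that $V$.

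Maximizing $\mathbb E_QF$ over finitely supported $Q\in\mathcal M_V$ is a linear problem with finitely many inequality constraints and value at most $S+\varepsilon$. The point mass at $0$ satisfies every constraint strictly. Slater's theorem gives multipliers $\omega_v\ge0$ such that
$$\mathbb E_Q[F-\Psi_\omega]\le S+\varepsilon$$
for all finitely supported laws $Q$. Taking point masses yields $F\le\Psi_\omega+S+\varepsilon$ everywhere. Discard the zero weights and apply (2). ∎

### B.2 Proof of Theorem 2

**Step 1: the offsets and the chain.** By linear independence, $(\langle G,x_i\rangle)_i$ has a nondegenerate Gaussian density on $\mathbb R^N$. Thus $M$ is smooth and convex. Its gradient $p(h)=\nabla M(h)$ is the law of the maximizing index, and has positive entries.

For $i\ne j$, the derivative $\partial_jp_i(h)$ is minus the product of two positive numbers. The first is the density at zero of $\langle G,x_i-x_j\rangle+h_i-h_j$. The second is the conditional probability, given this tie, that $i$ and $j$ beat all other indices.

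So $\nabla^2M$ is symmetric with negative off-diagonal entries. Its row sums vanish, because adding a constant to all offsets does not change $p$. It is therefore positive definite modulo constant vectors. It also follows that $-L$ generates an irreducible chain that is reversible for $\mu$.

By Jensen's inequality, $M(h)\ge\max_ih_i$. For a positive probability vector $\eta$, this gives
$$M(h)-\langle\eta,h\rangle\ge(\min_i\eta_i)\big(\max_ih_i-\min_ih_i\big).$$
The left side thus has a minimizer $h(\eta)$, unique modulo constants, and $p(h(\eta))=\eta$. We normalize its coordinates to sum to zero. It is smooth in $\eta$ by the inverse function theorem. Set $h^0=h(\mu)$.

**Step 2: the drift.** For $u\in\mathbb R^p$, write $\hat u=(\langle u,x_j\rangle)_j$. Adding $\hat u$ to the offsets has the same effect as adding $u$ to $G$. Hence
$$p_i(h^0+\hat u)=\mathbb E\big[\mathbf 1_{\{I=i\}}\mathcal E_u(G)\big].$$
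Differentiating at $u=0$ gives $(L\hat u)_i=\langle u,g_i\rangle$, that is, $Lx=g$.

In particular $\langle x,Lx\rangle_\mu=w$. By reversibility,
$$\frac d{ds}\langle P_sx,LP_sx\rangle_\mu=-2\|P_sg\|_\mu^2 .$$
Since $P_sx$ converges to a constant function,
$$\int_0^\infty\|P_sg\|^2_\mu\,ds=\frac w2. \tag{3}$$

**Step 3: the main inequality.** Let $\eta$ be a positive probability vector, and put $\varphi=h(\eta)-h^0$. We claim that
$$\sum_j\eta_j(L\varphi)_j\ \ge\ \mathrm{KL}(\eta\|\mu)+\frac12\Big|\sum_j\eta_jg_j\Big|^2. \tag{4}$$

Prékopa's theorem (1973) states that integrating a jointly log-concave function over some of its variables gives a log-concave function of the others. The set of pairs $(y,h)$ for which $j$ maximizes $\langle y,x_i\rangle+h_i$ is convex, and the Gaussian density is log-concave. Hence $\log p_j$ is concave on $\mathbb R^N$. Its gradient at $h^0$ is row $j$ of $L$.

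Fix $u\in\mathbb R^p$, and let $\eta'=p(h(\eta)-\hat u)$. The tangent inequality at $h^0$ gives
$$\log\frac{\eta_j'}{\mu_j}\le\big(L(\varphi-\hat u)\big)_j=(L\varphi)_j-\langle u,g_j\rangle .$$
Averaging with weights $\eta_j$ yields
$$\mathrm{KL}(\eta\|\mu)-\mathrm{KL}(\eta\|\eta')\le\sum_j\eta_j(L\varphi)_j-\Big\langle u,\sum_j\eta_jg_j\Big\rangle .$$
The laws $\eta$ and $\eta'$ arise by applying the same map to $G$ and to $G-u$, namely the maximizing index with offsets $h(\eta)$. By data processing, $\mathrm{KL}(\eta\|\eta')\le|u|^2/2$. Choosing $u=\sum_j\eta_jg_j$ proves (4).

**Step 4: integration in time.** Define the potential
$$\Delta(\eta)=\sup_h\big[\langle\eta,h-h^0\rangle-M(h)+M(h^0)\big].$$
Taking $h=h^0$ gives a lower bound, and $M(h)\ge\langle\eta,h\rangle$ gives an upper bound:
$$0\le\Delta(\eta)\le M(h^0)-\langle\eta,h^0\rangle. \tag{5}$$

Fix $i$ and let $\eta_s=P_s(i,\cdot)$, which is positive for $s>0$. The supremum defining $\Delta(\eta_s)$ is attained at $h(\eta_s)$, which is smooth in $s$. Therefore, by (4),
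$$
-\frac d{ds}\Delta(\eta_s)=\sum_j\eta_s(j)\big(L(h(\eta_s)-h^0)\big)_j\ge\mathrm{KL}(\eta_s\|\mu)+\frac12|(P_sg)_i|^2 .
$$
Integrate over $[s_0,s_1]$, use (5), and let $s_0\downarrow0$ and $s_1\uparrow\infty$:
$$\int_0^\infty\Big(\mathrm{KL}(\eta_s\|\mu)+\frac12|(P_sg)_i|^2\Big)ds\le M(h^0)-h_i^0 .$$
Finally, average over $i\sim\mu$. Since $M(h^0)=w+\langle\mu,h^0\rangle$, equation (3) gives
$$\int_0^\infty\mathcal I(s)\,ds+\frac w4\le w. \qquad∎$$

### B.3 Proof of Theorem 3

It is equivalent to prove $\mathbb EF(Y/\sqrt3)\le\mathbb EF(G)$ for all convex $F$. Every such $F$ is an increasing limit of maxima of finitely many affine functions. By monotone convergence, we may take
$$F(y)=\max_{i\le N}\big(\langle y,x_i\rangle-a_i\big).$$
We may also assume that the $x_i$ are linearly independent. Otherwise, append to $x_i$ the $i$-th coordinate vector of $\mathbb R^N$ multiplied by $\varepsilon$, replace $Y$ by $(Y,0)$, and let $\varepsilon\downarrow0$ at the end.

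Let $J$ be the first index attaining the maximum in $F(Y/\sqrt3)$, and let $\mu$ be its law. Delete the indices with $\mu_i=0$. This preserves $\mathbb EF(Y/\sqrt3)$ and can only decrease $\mathbb EF(G)$. If one index remains, the claim holds because $Y$ and $G$ are centered. Otherwise, construct the chain of Theorem 2 for $\mu$.

Put $y_i=\mathbb E[Y\mid J=i]$. Then $\sum_i\mu_iy_i=0$, and Jensen's inequality gives $\sum_i\mu_ie^{\langle v,y_i\rangle}\le e^{|v|^2/2}$. For any probability vector $\eta$, the variational inequality for relative entropy therefore yields
$$\Big\langle v,\sum_j\eta_jy_j\Big\rangle\le\mathrm{KL}(\eta\|\mu)+\frac{|v|^2}2 .$$
Take $v=\sum_j\eta_jy_j$ and $\eta=P_s(i,\cdot)$, and average over $i\sim\mu$:
$$\|P_sy\|_\mu^2\le2\,\mathcal I(s). \tag{6}$$

By reversibility, $\frac d{ds}\langle P_sx,P_sy\rangle_\mu=-2\langle P_sg,P_sy\rangle_\mu$. Also $P_sy\to0$. Using Cauchy–Schwarz, (3) and (6),
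$$
\mathbb E\langle Y,x_J\rangle=\langle x,y\rangle_\mu=2\int_0^\infty\langle P_sg,P_sy\rangle_\mu\,ds\le2\Big(w\int_0^\infty\mathcal I(s)\,ds\Big)^{1/2}. \tag{7}
$$
By Theorem 2, the right side is at most $\sqrt3\,w$. Since $I$ and $J$ have the same law,
$$
\mathbb EF(Y/\sqrt3)\le w-\sum_i\mu_ia_i=\mathbb E\big[\langle G,x_I\rangle-a_I\big]\le\mathbb EF(G). \qquad∎
$$

### B.4 Proof of Theorem 4

The inequality defining $\kappa$ holds at $c=\kappa$ for Lipschitz $F$, by continuity. For $F(y)=\max_t(\langle y,x_t\rangle-\kappa a(t))$, it gives
$$\sup_Y\mathbb EF(Y)\le\kappa\,\mathbb E\max_t\big(X_t-a(t)\big)\le0 .$$
Lemma 8 now gives the local statement. Taking the constant envelope $a=\mathbb E\max_tX_t$ gives $\Gamma(T)\le\kappa\,\mathbb E\max_tX_t$. The remaining inequalities follow from Theorems 1 and 3. ∎

### B.5 Proof of Theorem 5

Theorem 4 gives the upper bound. For the lower bound, fix $0<c<\kappa$. By monotone approximation, there are a sub-Gaussian $Y$, a function $F(y)=\max_{i\le N}(\langle y,x_i\rangle-a_i)$ and $\varepsilon>0$ such that
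$$\mathbb EF(Y/c)>\mathbb EF(G)+\varepsilon .$$
Let $J$ be the first maximizer in $F(Y/c)$, and let $\alpha=\mathbb Ea_J$. Define the finite set
$$U_n=\{0\}\cup\Big\{(x_{i_1},\dots,x_{i_n}):\sum_ka_{i_k}\le n(\alpha+\varepsilon)\Big\}\subset\mathbb R^{pn}.$$

For independent standard Gaussian vectors $G_1,\dots,G_n$,
$$\max_{u\in U_n}\langle(G_1,\dots,G_n),u\rangle\le\Big(\sum_kF(G_k)+n(\alpha+\varepsilon)\Big)_+ .$$
Since $\mathbb EF(G)\ge-\min_ia_i\ge-\alpha$, the law of large numbers bounds the expectation of this maximum by $n(\mathbb EF(G)+\alpha+\varepsilon)+o(n)$.

On the other hand, a vector of $n$ independent copies of $Y$ is sub-Gaussian. The corresponding point $(x_{J_1},\dots,x_{J_n})$ lies in $U_n$ with probability tending to one. Theorem 1 gives
$$\Gamma(U_n)\ge n\,\mathbb E\langle Y,x_J\rangle-o(n)=nc\big(\mathbb EF(Y/c)+\alpha\big)-o(n).$$
For large $n$, the linear Gaussian process on $U_n$ thus has ratio greater than $c$. Fix such an $n$.

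Both kernels satisfy $K(s,t)=1-k|s-t|^2+o(|s-t|^2)$ for some $k>0$. As $\theta\downarrow0$, the covariance of
$$\frac{X_{\theta u}-X_0}{\theta\sqrt{2k}},\qquad u\in U_n,$$
therefore converges to $\langle u,u'\rangle$.

By Theorem 1, both $\Gamma$ and the expected maximum are homogeneous, and invariant under translations and isometric embeddings of the points. Both are also continuous in the covariance matrix. To see this, realize the points as the columns of its square root and use $\mathbb E|Y|^2\le|U_n|$. The ratio for the input set $\theta U_n$ hence exceeds $c$ for small $\theta$. ∎

### B.6 Proof of Theorem 6 and Corollary 7

Let $c=\sqrt3\lambda$, and define
$$C=\{y:\langle y,x_t\rangle\le a(t)\text{ for all }t\},\qquad A=\{y:\operatorname{dist}(y,cC)\ge r\}.$$
Every $y\notin A$ satisfies the required bounds. It suffices to find a mixture that is at least $1/\delta$ on $A$, which we may assume is nonempty.

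Since $\mathbb P(G\in C)\ge\frac12$, Gaussian isoperimetry (Borell 1975) gives $\mathbb P(\operatorname{dist}(G,C)>u)\le\mathbb P(N(0,1)>u)$ for $u\ge0$. Hence $\mathbb E\operatorname{dist}(G,C)\le1/\sqrt{2\pi}$.

We claim that no law $Q$ on $A$ satisfies $\mathbb E_Q\mathcal E_v\le1/\delta$ for all $v$. Suppose that one does, and let $\Lambda$ be its logarithmic moment generating function. Then
$$\Lambda(v)-\frac{\lambda^2|v|^2}2\le\log\frac1\delta-\frac{(\lambda^2-1)|v|^2}2 .$$
The left side vanishes at $0$. It therefore attains its maximum at some $v_*$ with $|v_*|^2\le2\log(1/\delta)/(\lambda^2-1)$.

Let $Z$ have the law $Q$ tilted by $e^{\langle v_*,y\rangle}$. Its mean is $\bar z=\nabla\Lambda(v_*)=\lambda^2v_*$, so $|\bar z|\le r-\lambda$. Maximality of $v_*$ gives
$$\log\mathbb Ee^{\langle u,Z-\bar z\rangle}=\Lambda(v_*+u)-\Lambda(v_*)-\langle u,\bar z\rangle\le\frac{\lambda^2|u|^2}2 .$$
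Thus $(Z-\bar z)/\lambda$ is sub-Gaussian. The distance to $cC$ is convex and $Z\in A$, so Theorem 3 yields
$$\lambda\le r-|\bar z|\le\mathbb E\operatorname{dist}(Z-\bar z,cC)\le c\,\mathbb E\operatorname{dist}(G,C)\le\lambda\sqrt{\frac3{2\pi}}<\lambda .$$
This contradiction proves the claim.

Since $A$ is closed, the compactness argument of Lemma 8 shows that the constraints for some finite $V\subset\mathbb R^p\setminus\{0\}$ are already infeasible. The convex hull of $\{(\mathcal E_v(y))_{v\in V}:y\in A\}$ is then disjoint from $(-\infty,1/\delta]^V$. A separating hyperplane has a nonnegative normal. Normalize it to a probability vector $\omega$ and discard the zero weights. Then $\sum_v\omega_v\mathcal E_v\ge1/\delta$ on $A$, which proves Theorem 6.

For the corollary, let $\beta(t)=(K_n+\tau^2\mathrm{Id})^{-1}k_n(t)$ be the GPR weights, where $K_n=(K(z_i,z_j))_{i,j}$ and $k_n(t)=(K(z_j,t))_j$. In $\mathcal H_K\oplus\mathbb R^n$, put
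$$x_t=\Big(K(t,\cdot)-\sum_j\beta_j(t)K(z_j,\cdot),\ -\tau\beta(t)\Big).$$
Expanding shows that $\langle x_s,x_t\rangle$ is the posterior covariance, and that
$$f(t)-m(t)=\langle(f,0),x_t\rangle+\langle(0,\xi/\tau),x_t\rangle .$$
The first term is at most $R\sigma(t)$ in absolute value. The projection of $(0,\xi/\tau)$ onto the span of the $x_t$ is sub-Gaussian. Applying Theorem 6 to the points $\pm x_t$ bounds the second term and completes the proof. ∎
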